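# Minimal Predictive Information from the Distribution of Surprisal

Claude

*Autonomous unpublished manuscript*

## Abstract

Futrell and Hahn have proposed that language is systematic because systematic codes keep predictive information low. We ask how low predictive information can go. We work in their setting, where independent meanings are translated one-to-one into strings separated by a delimiter. For every finite source and every feasible budget on mean length, we determine the minimum up to an additive constant that depends only on the alphabet size. To this precision, the source matters only through the distribution of its surprisal, and the minimum is attained by a code built from frequency ranks. For $n$ independent flips of a biased coin, concatenating fixed, uniquely decodable words for the flips costs at least $\log n-O(1)$ bits, whereas the rank code costs $\frac12\log n+O(1)$. When all forms must have equal length, sorting by frequency leaves at most one bit of mutual information across each cut, and one bit is best possible in the worst case.

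## Introduction

A speaker who wants to report $n$ flips of a biased coin can say one letter for each flip. This language is systematic: each part of the form expresses a part of the meaning. The speaker could also list all $2^n$ outcomes from most to least probable, list all strings from shortest to longest, and match up the two lists. This second language is built without regard to individual flips. Which of the two is simpler to predict, and could some third language be simpler than both?

Futrell and Hahn [1] measure the complexity of prediction by predictive information, the mutual information between the past and future of a stream of symbols [2,3]. For three coinflips, they find that the systematic languages are the best among all binary languages of length 3. They also give formal results for forms of fixed length, and corpus evidence that human languages have lower predictive information than scrambled baselines. As far as we know, the minimum over all one-to-one languages has not previously been determined.

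Our argument rests on three observations:

1. Both the beginning and the remainder of an utterance have a surprisal. If the two parts are nearly independent, their surprisals approximately add up to that of the meaning.
2. Surprisal therefore acts as a clock. When the total is predictable, the amount already spent reveals the amount still to come.
3. A letter from an alphabet of size $k$ carries at most $\log k$ bits on average, so the clock must run for a minimum number of letters.

Below, we show that every language pays for this clock, and that a suitable language pays only a bounded amount more.

## Results

### Explananda

A **source** is a random meaning $M$ with positive probabilities $p(m)$ on a finite set $\mathcal M$. A **language** is a one-to-one map $L:\mathcal M\to\Sigma^*$, where $|\Sigma|=k\ge2$. Its **mean length**, counting the delimiter, is $\mu(L)=\mathbb E|L(M)|+1$. Its **predictive information** $E(L)$ is that of the stationary stream of independent, delimited utterances (see Methods). We wish to find
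$$
E^*(\lambda)=\min\{E(L):\mu(L)\le\lambda\}
$$
for every feasible budget $\lambda$, meaning any budget that some language meets. Logarithms are to base 2.

### Clock Information

Let $S=\lfloor-\log p(M)\rfloor$ be the surprisal of the meaning, rounded down, and write
$$
f(s)=\Pr[S=s],\qquad F(a)=\Pr[S\ge a],\qquad \nu=\mathbb E S+1 .
$$
The number $\nu$ is within one bit of the entropy $\mathrm H[M]$. Imagine replacing each utterance by $S$ identical ticks and a delimiter. At a random moment, the numbers $A$ and $B$ of elapsed and remaining ticks have joint distribution $f(a+b)/\nu$. We call their mutual information the **clock information** of the source:
$$
C=\mathrm I[A:B]=\sum_{a,b\ge0}\frac{f(a+b)}{\nu}\log\frac{\nu f(a+b)}{F(a)F(b)} .
$$
This is the known expression for the excess entropy of a renewal process [4], with surprisal in the role of waiting time.

### Optimal Languages

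Our main result is that, for every finite source and every feasible budget,
$$
\boxed{\;E^*(\lambda)=\frac{\nu}{\lambda\log k}\,C+O(1)\;}\tag{1}
$$
with an error bounded in terms of $k$ alone (SI Theorems 1 and 2). The coefficient of $C$ is essentially the fraction of the alphabet's capacity that the language uses.

At the smallest budget, Eq. 1 is attained by the **rank language**, which matches meanings to strings by frequency and length. At larger budgets it is attained by padding some of those forms. Neither construction refers to features of meaning. Thus no decomposition into words and phrases can improve on them by more than a constant at the same budget.

**Independent features.** For $n$ flips of a biased coin, the surprisal has mean of order $n$ and spread of order $\sqrt n$, which gives $C=\frac12\log n+O(1)$. The rank language has $E=\frac12\log n+O(1)$. A language that expresses the flips with a fixed, uniquely decodable pair of words has $E\ge\log n-O(1)$ (SI Theorem 3).

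The advantage persists at matched length. With bias $2/3$ and a binary alphabet, one letter per flip gives $E=\log(n+1)$, while the minimum at the same budget is $(0.459\ldots)\log n+O(1)$. For the three-coin source of [1], direct calculation gives 2 bits for the systematic language and 0.26 bits for the rank language (0.59 if the empty string is skipped).

**The cost of words.** Suppose the flips are divided into $r$ equal groups, each expressed by an arbitrary word, with spaces between the words. If mean length is $O(n)$, such a language exceeds the minimum at its own budget by $\Omega(\log r)-O(1)$ bits (SI Theorem 3). It can stay within a constant of the minimum only if its number of words stays bounded.

**Zipf's law.** As entropy grows, a language can combine bounded predictive information with mean length $O(\mathrm H[M])$ exactly when $C$ stays bounded. This requires the standard deviation of surprisal to be at least proportional to the entropy. For power laws $p(m)\propto m^{-\alpha}$ on $N$ meanings, $C=\log\log N+O(1)$ when $0\le\alpha<1$, and $C=O(1)$ when $\alpha\ge1$ (SI Theorem 4). Entropy is bounded for $\alpha>1$, so Zipf's exponent $\alpha=1$ is the only one that gives unbounded entropy with bounded clock information.

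**Forms of equal length.** If every form has length $T$, position in the utterance already contributes $\log(T+1)$ bits. For any source with at most $k^T$ meanings, assigning forms alphabetically in order of frequency adds at most one further bit. The constant one cannot be improved (SI Theorem 5).

## Discussion

**Information theory and language.** The rank language is the classical shortest one-to-one code [5,6], and it has been used to model word lengths [7]. Eq. 1 gives it a second optimality property. The connection between Zipf's law and a broad distribution of surprisal is due to Mora and Bialek [8] and to Aitchison, Corradi and Latham [9]. Our results show that such breadth is necessary for a language to be both short and simple to predict. Miller's random typing [10], whose letters are independent, is the extreme case.

**Machine learning.** Futrell and Hahn interpret their objective as a sequential form of independent components analysis. The closest precedent for our fixed-length result is the work of Painsky, Rosset and Feder [11] on that problem over finite alphabets. They study the same sorting map, and show that its total correlation is small on average over sources. They also show that, in the worst case, even the best bijection onto $T$ bits leaves total correlation $\Theta(T)$. For information across a cut, the worst case is one bit.

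**Linguistics.** For independent coinflips, one letter per flip is optimal among binary languages whose forms have equal length. That optimality depends on the restriction to equal lengths, which fixes the information about position in the utterance. When lengths may vary, a language can halve this information by giving up its words. In contrast, if the number of flips is geometrically distributed, one letter per flip gives an independent stream and $E=0$. A derivation of systematicity from predictive information therefore needs assumptions about the competing languages or about the variability of messages.

**Limitations.** We have not optimized the constant in Eq. 1. The formula does not resolve differences of a few bits, such as those in the corpus comparisons of [1], and it does not identify the exact minimizers. Our lower bounds for systematic languages cover the classes stated in SI Theorem 3. We have not treated ambiguous languages or dependence between utterances.

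## Methods

**The stream of a language.** Following [1], we sample meanings independently and write their forms in sequence, each followed by a delimiter $\#\notin\Sigma$. A form $w$ has $|w|+1$ **cuts** $(u,v)$ with $uv=w$. In the stationary stream, the present falls at any given cut of $L(m)$ with probability $p(m)/\mu$. The empty form is allowed.

**Rank language.** List the meanings by decreasing probability, breaking ties arbitrarily. List $\Sigma^*$ by length, and alphabetically within each length. The rank language matches the two lists. It has the least possible mean length.

**Padded rank languages.** Take two letters $0,1\in\Sigma$, a threshold $s_*$, and $K=k^d$ with $d\ge1$. Starting from the rank language, we alter forms in two stages.

1. Append $0$ to the forms of all meanings with $S\ge s_*$, one at a time, starting from the end of the list.
2. A **block** is a set of $K$ rank forms that differ only in their last $d$ letters and whose meanings all have $S=s_*$. Write each member as a stem $w'$ followed by the $d$ base-$k$ digits of a number $R<K$. One block at a time, replace the current forms by $w'\,0\,1^{d+R}$. This adds $R$ letters to each.

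We call every map in this sequence, including the first, a padded rank language. Each is one-to-one: altered forms are longer than all unaltered forms, and an altered form is decoded by counting its final 1s.

# Supplemental Information

## A. Basic formal results

In this section, implied constants depend only on $k$. We write $\gamma=\log k$, $\sigma=-\log p(M)$, $\ell=|L(M)|$, $x^\pm=\max(\pm x,0)$ and $\log^+x=(\log x)^+$.

### A.1 Forms of predictive information

Let $(U,V)$ be the cut at the present moment. The past consists of $U$ and the earlier utterances, and the future of $V$ and the later ones. These other utterances are independent of each other and of the cut, so $E=\mathrm I[U:V]$.

Let $\pi(u)$ be the probability that $L(M)$ begins with $u$, and $\rho(v)$ the probability that it ends with $v$. Then $U$ and $V$ have distributions $\pi/\mu$ and $\rho/\mu$. Writing $\mathbb E_c$ for expectation over the cut, we have
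$$
E=\mathbb E_c\,i,\qquad i=\log\frac{\mu\,p(m)}{\pi(u)\rho(v)}\quad\text{where }uv=L(m).\tag{2}
$$
For any function $\phi$ of a cut, $\mu\,\mathbb E_c\phi=\mathbb E\sum_{\text{cuts}}\phi$, where the sum runs over the cuts of $L(M)$. Also $\mathbb E_c\,i^-\le\mathbb E_c2^{-i}\le1$.

We use four standard inequalities:
$$
\mathrm I[X:Y]\le\mathbb E\log\frac{P(X,Y)}{Q(X)Q'(Y)},\tag{3}
$$
$$
\mathrm I[X:Y]\ge \mathrm H[J]-\mathrm H[J\mid X]-\mathrm H[J\mid Y],\tag{4}
$$
$$
\mathrm H[N]\le\log\big(e(\mathbb EN+1)\big),\tag{5}
$$
$$
\sum_{n\ge1}\log^+(x/n)\le x\log e\qquad(x>0).\tag{6}
$$
Here $P$ is the joint distribution of $X$ and $Y$, the measures $Q,Q'$ have mass at most 1, $J$ is any finite random variable, and $N$ takes nonnegative integer values.

Every language satisfies $\mathrm H[M]\le\mathrm H[\ell]+\gamma\,\mathbb E\ell$. By Eq. 5 this gives $\nu=O(\mu)$, which we use without further comment.

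### A.2 Forms of clock information

We first bound $C$ in terms of the spread of surprisal.

**Lemma 1.** *Let $\omega$ be the standard deviation of $\sigma$, and let $\kappa=\mathbb E[(S+1)^2]/\nu^2$. Then*
$$
\log\frac{\nu}{\omega+1}-O(1)\le C\le\log\big(\nu\max_sf(s)\big)+2\log(e\kappa).
$$
*Moreover, $\nu C\le3\max_s(s+1)^4f(s)$.*

*Proof.* For the lower bound we may assume $\omega+1\le\nu$. Since $\Pr[A=a]=F(a)/\nu\le1/\nu$,
$$
C=\mathrm H[A]-\mathrm H[A\mid B]\ge\log\nu-\mathrm H[A+B].
$$
The sum $A+B$ has distribution $\hat f(s)=(s+1)f(s)/\nu$. The standard deviation of $S$ is at most $\omega+1$, so Cauchy–Schwarz gives $\sum_s\hat f(s)|s-\mathbb ES|\le\sqrt2(\omega+1)$. Apply Eq. 5 to the distance of $A+B$ from $\lfloor\mathbb ES\rfloor$, and add one bit for the sign. This yields $\mathrm H[A+B]\le\log(\omega+1)+O(1)$.

For the upper bound, $\mathbb EA+1\le\kappa\nu$, so $\mathrm H[A]=\mathrm H[B]\le\log(e\kappa\nu)$, while $\mathrm H[A,B]\ge\log(\nu/\max f)$.

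Finally, $C\le\mathrm H[A]\le\kappa\nu\log e$, so
$$
\nu C\le(\log e)\,\mathbb E[(S+1)^2]\le(\log e)\frac{\pi^2}{6}\max_s(s+1)^4f(s).\qquad\square
$$

Next we express $C$ through a quantity attached to each meaning. For a probability distribution $g$ on the nonnegative integers, define
$$
g^*(s)=\sum_{x\ge0}g(x)\frac{x+1}{(\max(x,s)+1)^2}.
$$
Inspecting each term shows that $g^*$ is nonincreasing, that $(s+1)^2g^*(s)$ is nondecreasing, and that $\sum_sg^*(s)\le2$. Put $q=\hat f^{\,*}$. Then $q(0)=1/\nu$ and
$$
\frac{F(a)}{\nu}\le q(a)\le\Big(\frac{s+1}{a+1}\Big)^2q(s)\qquad(a\le s).\tag{7}
$$
Wherever $f(s)>0$, define
$$
y_g(s)=\log\frac{f(s)}{\nu\,q(s)\,g^*(s)}.
$$
Since $f(s)\le\nu q(s)$, we have
$$
y_g(s)\le\log\frac{(s+1)^2}{g^*(0)}.\tag{8}
$$

**Lemma 2.** *For every $g$, we have $\mathbb E[(S+1)y_g(S)]\ge\nu(C-2)$. For $g=\hat f$, we also have $\mathbb E[(S+1)y_g(S)^+]\le\nu(C+10)$.*

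*Proof.* Apply Eq. 3 to $(A,B)$ with $Q=q/2$ and $Q'=g^*/2$. Both are nonincreasing, so $C\le\sum_s\hat f(s)(y_g(s)+2)$. This is the first claim.

Now let $y=y_{\hat f}$. For $a+b=s$, Eq. 7 gives
$$
\log\frac{\nu f(s)}{F(a)F(b)}\ge y(s)-2\log\frac{s+1}{a+1}-2\log\frac{s+1}{b+1}.
$$
Averaging and using Eq. 6, we obtain $\sum_s\hat f(s)y(s)\le C+4\log e$. For the negative part, use $y^-\le2^{-y}$ and $(s+1)q(s)\le2$:
$$
\sum_s\hat f(s)y(s)^-\le\sum_s(s+1)q(s)^2\le4 .
$$
Adding the two bounds gives the second claim. $\square$

### A.3 A lower bound for all languages

**Theorem 1.** *Every language for every finite source satisfies*
$$
E(L)\ge\frac{\nu C}{\mu(L)\log k}-O(1).
$$

The idea is to count the cuts at which the clock has recently advanced. We show that there are many such cuts, and that each carries substantial information on average.

For a cut $(u,v)$ of a meaning with $S=s$, define the **levels**
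$$
a=\lfloor-\log\pi(u)\rfloor,\qquad b=\lfloor-\log\rho(v)\rfloor .
$$
Both lie in $\{0,\dots,s\}$, and $a$ is nondecreasing along a form. Let $j=j(u)\ge1$ be the number of prefixes of $u$, including $u$, that have the same level as $u$. Different cuts of one form have different pairs $(a,j)$.

**Lemma 3.** *For any nonnegative function $Y$ of the meaning,*
$$
\gamma\,\mathbb E\sum_{\text{cuts}}(Y-16\log j)^+\ge\mathbb E[Y\sigma]-O\big(\mu+\mathbb E[Y^2]\big).
$$

*Proof.* We use a form of run-length coding. At most one letter extends a prefix without raising its level $a$, since two such extensions would have total probability greater than $2^{-a}$.

For each integer $x\ge1$, define a predictor of the next letter. After a prefix with $j>x$, it assigns $1-1/j$ to the letter that keeps the level, if there is one, and $1/(kj)$ to every other letter. After any other string it assigns $1/k$ to each letter. Let $Q_x(w)$ be the product of these values along $w$. Then $Q_x$ has mass at most 1 on the strings of any one length.

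The $\ell+1$ prefixes of a form fall into runs of constant level. In a run of $n>x$ prefixes, the predictions made at $j>x$ have product at least
$$
\frac1{kn}\prod_{j=x+1}^{n-1}\Big(1-\frac1j\Big)\ge\frac1{kn^2},
$$
and $\log(kn^2)\le(\gamma+3)\sqrt n$. Let $G(x)$ count the cuts of $L(M)$ with $j\le x$. For real $x\ge1$, a run with $n>\lfloor x\rfloor$ has $\sqrt n\le n/\sqrt x$. Summing over runs gives
$$
-\log Q_{\lfloor x\rfloor}(L(M))\le\gamma G(x)+(\gamma+3)\frac{\ell+1}{\sqrt x}.
$$

To handle all $x$ at once, set
$$
W=\sum_{x=1}^\infty\frac{Q_x(L(M))}{x^2(\ell+1)^2p(M)},\qquad Z=\log^+W+2\log(\ell+1).
$$
Because $L$ is one-to-one, $\mathbb EW\le(\sum_{n\ge1}n^{-2})^2<3$. Hence $\mathbb E[Z^2]=O(\mu)$. Keeping a single term of $W$ shows that, for all real $x\ge1$,
$$
\gamma G(x)\ge\sigma-Z-2\log x-(\gamma+3)\frac{\ell+1}{\sqrt x}.
$$
Therefore
$$
\gamma\sum_{\text{cuts}}(Y-16\log j)^+=\gamma\int_0^YG(2^{t/16})\,dt\ge Y\sigma-YZ-\frac{Y^2}{16}-O(\ell+1).
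$$
Take expectations and use $YZ\le Y^2+Z^2$. $\square$

Let $\beta$ be the distribution of $b$ at the random cut, and put $y=y_\beta$. To each cut we attach the penalty
$$
\Delta=2\log j+2\log\frac{s+1}{a+1}+\log\frac{s+1}{b+1}\ge0 .
$$

**Lemma 4.** $E\ge\mathbb E_c(y(s)-2\Delta)^+-O(1)$.

*Proof.* A form has at most one prefix with a given pair $(a,j)$, and if it has one then $S\ge a$. The prefixes with this pair therefore have total $\pi$-probability at most $F(a)$. Summing over $j$,
$$
\sum_{u\text{ of level }a}\frac{\pi(u)}{j(u)^2}\le2F(a).\tag{9}
$$
By Eq. 2, every cut satisfies
$$
-1<i-(\log\mu+a+b-s)<2.\tag{10}
$$

Classify the cuts by $s$ and by the integer $r=\lceil y(s)-i\rceil$. Within one class, Eq. 10 leaves at most four values of $a$ for each $b$. A cut in the class has probability
$$
2^i\,\frac{\pi(u)}\mu\frac{\rho(v)}\mu\le2^{y(s)-r+1}\,\frac{\pi(u)}\mu\frac{\rho(v)}\mu .
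$$
Using Eq. 9 and then Eq. 7,
$$
\begin{aligned}
\mathbb E_c\big[2^{-\Delta}\,1_{\text{class }(s,r)}\big]
&\le2^{y(s)-r+1}\Big(\sum_{b\le s}\beta(b)\frac{b+1}{s+1}\Big)\cdot4\max_{a\le s}\frac{2F(a)}\mu\Big(\frac{a+1}{s+1}\Big)^2\\
&\le2^{y(s)-r+4}\,(s+1)\beta^*(s)\,\frac{\nu q(s)}\mu\\
&=2^{4-r}\,\frac{(s+1)f(s)}\mu .
\end{aligned}
$$
The sum of the last expression over $s$ is $2^{4-r}\nu/\mu$.

Now $(y(s)-2\Delta-i)^+\le(r-2\Delta)^+$. This vanishes for $r\le0$ and is at most $r2^{r/2-\Delta}$ for $r\ge1$. Hence
$$
\mathbb E_c(y(s)-2\Delta-i)^+\le\frac{16\nu}\mu\sum_{r\ge1}r2^{-r/2}=O(1).
$$
The claim follows because $\mathbb E_c\,i^+\le E+1$. $\square$

*Proof of Theorem 1.* We first reduce the penalty to its dependence on $j$. Put $D=\lceil\log\mu\rceil+2$ and $b'=(s-a-D)^+$. By Eq. 10, $b'\le b+i^-$, so $b'+1\le(b+1)(1+i^-)$. It follows that
$$
2\Delta\le16\log j+4\log^+\frac{s+1}{j^2(a+1)}+2\log^+\frac{s+1}{j^2(b'+1)}+2\log(1+i^-).
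$$
The last term has mean $O(1)$ under $\mathbb E_c$.

We sum the two middle terms over the cuts of one form, whose pairs $(a,j)$ are distinct. By Eq. 6, the first sums to $O(s+1)$. In the second, $b'$ takes each positive value for at most one $a$, and the value 0 for at most $D+1$ values of $a$. Eq. 6 also gives $\sum_j\log^+((s+1)/j^2)=O(\sqrt{s+1})$. So the second term sums to $O(s+1+D\sqrt{s+1})$. The expected total of both terms is $O(\nu+D\sqrt\nu)=O(\mu)$.

With $Y=y(S)^+$, Lemma 4 now gives
$$
\mu E\ge\mathbb E\sum_{\text{cuts}}(Y-16\log j)^+-O(\mu).
$$
The empty suffix has level 0, so $\beta^*(0)\ge\beta(0)\ge1/\mu$. By Eq. 8, $Y\le\log\mu+2\log(S+1)$. Thus $\mathbb EY$ and $\mathbb E[Y^2]$ are $O(\mu)$. Applying Lemma 3, then $\sigma\ge S$, then Lemma 2,
$$
\gamma\mu E\ge\mathbb E[Y\sigma]-O(\mu)\ge\mathbb E[(S+1)Y]-O(\mu)\ge\nu C-O(\mu).\qquad\square
$$

### A.4 Languages that attain the bound

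**Theorem 2.** *For every finite source and every feasible budget $\lambda$, some padded rank language has $\mu\le\lambda$ and*
$$
E\le\frac{\nu C}{\lambda\log k}+O(1).
$$
*At the smallest feasible budget, the rank language itself has this property.*

*Proof.* We first show that every padded rank language satisfies
$$
\gamma\mu E\le\nu C+O(\mu).\tag{11}
$$
We then choose the padding to fit the budget.

*Reference measures.* Suppose $N$ blocks have been padded. Each of their meanings has probability in $(2^{-s_*-1},2^{-s_*}]$. Each block therefore adds between $K^22^{-s_*-3}$ and $K^22^{-s_*}$ to the mean length, and
$$
\mu\ge NK^22^{-s_*-3}.\tag{12}
$$
Define four measures on strings, each of mass at most 1:

- $Q_0(x)=k^{-|x|}q(|x|)/2$.
- $Q_1$ is uniform on the strings $w'01^t$, where $w'$ is the stem of a padded block and $0\le t<2K$.
- $Q_2(x01^{d+R})=Q_0(x)/K$ for $x\in\Sigma^*$ and $0\le R<K$.
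- $Q_3$ is uniform on the strings $1^t$ with $0\le t<2K$.

If $N=0$, take the last three to be zero. We apply Eq. 3 with $Q=(Q_0+Q_1)/2$ and $Q'=(Q_0+Q_2+Q_3)/3$:
$$
\mu E\le\mathbb E\sum_{\text{cuts}}\log\frac{p(M)}{\mu\,Q(u)Q'(v)}.\tag{13}
$$

*Cuts in the padding.* Consider a cut after the inserted $0$ of a form $w'01^{d+R}$. Since $d+R<2K$, we have $Q(u)Q'(v)\ge1/(24NK^2)$. By Eq. 12, the ratio in Eq. 13 is at most 192. These cuts contribute at most $O(\mu)$.

*Other cuts.* Let the meaning have rank $r\ge1$, and let its rank form have length $T$. Counting shorter strings gives $r\ge2^T$ and $r\ge k^{T-1}$, while $r\le1/p(M)<2^{S+1}$. So $T\le S$, and the number of remaining cuts is at most $T+2\le(S+1)/\gamma+3$. At each of them,
$$
Q(u)Q'(v)\ge\frac{k^{-T-1}q(S+1)^2}{24}\ge\frac{k^{-T-1}q(S)^2}{384}.
$$
Here we use $Q_2$ for the suffix of a form in a padded block, and $Q_0$ otherwise.

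At most $f(x)2^{x+1}$ meanings have rounded surprisal $x$. Hence
$$
p(M)k^T\le k\,p(M)\,r\le2k\tilde f(S),\qquad\text{where }\tilde f(s)=\sum_{x\le s}f(x)2^{x-s}.
$$
(This relation between rank and smoothed surprisal appears in [9].) With $y=y_{\hat f}$, each remaining term of Eq. 13 is therefore at most
$$
y(S)^++\frac{\tilde f(S)}{f(S)}+O(1).
$$
We have $\mathbb E[(S+1)\tilde f(S)/f(S)]\le\sum_s(s+1)\tilde f(s)\le4\nu$. Eq. 8 gives $\mathbb E\,y(S)^+=O(\nu)$. Thus
$$
\gamma\mu E\le\mathbb E[(S+1)y(S)^+]+O(\mu),
$$
and Lemma 2 yields Eq. 11.

*Fitting the budget.* Let $c\ge3$ be a large constant depending on $k$. If $\nu C\le c$, the rank language has $E=O(1)$ by Eq. 11, and we are done.

Otherwise let $s_*$ maximize $(s+1)^4f(s)$. Lemma 1 gives $c<\nu C\le3(s_*+1)^4f(s_*)$. So $f(s_*)\ge(s_*+1)^{-4}$, and $s_*$ is large when $c$ is large. Let $K$ be the largest power of $k$ not exceeding $2^{s_*/3}$. For sufficiently large $c$,
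$$
K\ge48(s_*+1)^4\qquad\text{and}\qquad3K\le f(s_*)2^{s_*-1}.
$$
Each step of the construction increases $\mu$ by at most $K^22^{-s_*}\le1/K\le1/(\nu C)$.

There are at least $f(s_*)2^{s_*}$ meanings with $S=s_*$, and their rank forms are consecutive. Fewer than $K$ of these forms are shorter than $d$, and at most $2K$ others lie outside blocks. At the end of the construction we thus have $NK\ge f(s_*)2^{s_*-1}$. Eq. 12 then gives $\mu\ge Kf(s_*)/16\ge\nu C$.

Take the last language in the sequence with $\mu\le\lambda$. If it ends the sequence, Eq. 11 gives $E=O(1)$. If it does not, then $\lambda-\mu\le1/(\nu C)$, so $\nu C/\mu\le\nu C/\lambda+1$, and Eq. 11 again gives the claim. $\square$

**Remark.** Theorems 1 and 2 together prove Eq. 1.

## B. Coinflip sources

Let $M$ consist of $n$ independent flips of a coin with bias outside $\{0,\frac12,1\}$ and entropy $h$. Write $\theta(\lambda)=nh/(\lambda\log k)$. Constants may now also depend on the bias.

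**Theorem 3.**

*(a) For every feasible budget, $E^*(\lambda)=\frac12\theta(\lambda)\log n+O(1)$. The rank language has $E=\frac12\log n+O(1)$.*

*(b) Suppose $L(m)=w(m_1)\cdots w(m_n)$, where the two words $w(\cdot)$ form a uniquely decodable code and have length at most $\ell_{\max}$. Then $E\ge\log n-3\log\ell_{\max}$.*

*(c) Partition the flips into groups of sizes $n_1,\dots,n_r$. Suppose $L$ expresses the groups in turn by arbitrary languages $L_1,\dots,L_r$, separated by a letter of $\Sigma$ (the space) that occurs nowhere else. Then*
$$
E(L)\ge E^*(\mu)+\tfrac12\theta(\mu)\,\eta-O(1),\qquad\eta=\sum_{j=1}^r\frac{n_j}n\log\frac n{n_j}.
$$
*For equal groups, $\eta=\log r$.*

*Proof.* (a) The surprisal is an affine function of a binomial variable, with fixed nonzero slope. So $\omega=\Theta(\sqrt n)$, $\max f=O(n^{-1/2})$, $\kappa=O(1)$ and $\nu=nh+O(1)$. Lemma 1 gives $C=\frac12\log n+O(1)$, and Eq. 1 gives the first claim.

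For the rank language, $\mathrm H[M]\le\mathrm H[\ell]+\gamma\,\mathbb E\ell$ and $\ell\le(S+1)/\gamma+1$. With Eq. 5, these give $\gamma\mu=nh+O(\log2n)$. Thus $\theta(\mu)\log n=\log n+O(1)$, and the second claim follows from Theorems 1 and 2.

(b) Let $J$ be the number of words completed before the cut. Each value has probability at most $\ell_{\max}/\mu\le\ell_{\max}/n$. By unique decodability, $J$ is determined by $U$ together with the length of its unfinished last word. So $\mathrm H[J\mid U]\le\log\ell_{\max}$. In the same way, $\mathrm H[J\mid V]\le\log\ell_{\max}$. Apply Eq. 4.

(c) Let $J$ be the index of the word containing the cut, and let $\mu_j=\mu(L_j)$. Then $\mu=\sum_j\mu_j$ and $\Pr[J=j]=\mu_j/\mu$. Counting spaces recovers $J$ from either $U$ or $V$. Since the groups are independent,
$$
E(L)=\mathrm H[J]+\sum_j\frac{\mu_j}\mu E(L_j).
$$
The forms of $L_j$, each followed by a space, are a prefix code over $\Sigma$. Hence $\mu_j\ge n_jh/\gamma$, that is, $\Pr[J=j]\ge\theta n_j/n$ with $\theta=\theta(\mu)$. Concavity of entropy gives $\mathrm H[J]\ge\theta\eta$. By part (a),
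$$
\sum_j\frac{\mu_j}\mu E(L_j)\ge\sum_j\frac{n_jh}{2\gamma\mu}\log n_j-O(1)=\frac\theta2(\log n-\eta)-O(1).
$$
Add the two bounds and compare with part (a). $\square$

**Remark.** The bias is essential. For fair coins the surprisal is constant and $C=\log(n+1)$, so one binary letter per flip is within a constant of the minimum at its budget.

## C. Power-law sources

**Theorem 4.** *Let $p(m)\propto m^{-\alpha}$ on $\{1,\dots,N\}$, with $N\ge2$. With constants depending on $\alpha$, we have $C=\log\log N+O(1)$ for $0\le\alpha<1$, and $C=O(1)$ for $\alpha\ge1$.*

*Proof.* In each case we apply Lemma 1.

For $\alpha<1$, we have $\sigma=\log N-\alpha\log(N/M)+O(1)$ and $\Pr[M\le xN]=O(x^{1-\alpha})$. So $\log(N/M)$ has bounded second moment. This gives $\nu=\log N+O(1)$, $\omega=O(1)$ and $\kappa=O(1)$.

For $\alpha=1$, meanings with the same $S$ lie within a factor of 2 of each other, so $\max f=O(1/\log N)$. This forces $\nu=\Omega(\log N)$. Since also $S=O(\log N)$, both $\nu\max f$ and $\kappa$ are bounded.

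For $\alpha>1$, $\mathbb E[(S+1)^2]$ is bounded, and hence so are $\nu$ and $\kappa$. $\square$

**Remark.** For any family of sources, $E=O(1)$ and $\mu=O(\nu)$ imply $C=O(1)$ by Theorem 1. Lemma 1 then gives $\omega+1=\Omega(\nu)$. Conversely, if $C=O(1)$, the rank language has both properties by Theorem 2.

## D. Length-$T$ languages

If all forms $X_1\dots X_T$ have length $T$, both sides of a cut determine its position. Thus, as in [1],
$$
E=\log(T+1)+\frac1{T+1}\sum_{t=1}^{T-1}I_t,\qquad I_t=\mathrm I[X_1\dots X_t:X_{t+1}\dots X_T].
$$
Futrell and Hahn bound $I_t$ for hidden Markov sources in their natural order. After recoding, a single bound holds for all sources.

**Theorem 5.** *Suppose $|\mathcal M|\le k^T$. Assign the strings of $\Sigma^T$ in alphabetical order to the meanings in order of decreasing probability. Then $I_t\le1$ for every $t$, and so $E\le\log(T+1)+1$. Conversely, there are sources on $k^T$ meanings for which every length-$T$ language has $E\ge\log(T+1)+1-o(1)$ as $T\to\infty$.*

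*Proof.* Fix $t$. Arrange the probabilities in a matrix $P(x,z)$, with prefixes $x=0,1,\dots$ as rows and suffixes $z=0,\dots,z_*$ as columns, both in alphabetical order. Read row by row, the entries are nonincreasing. The column sums $c(z)$ are therefore nonincreasing too.

If $c(z_*)=0$, only the first row is occupied and $I_t=0$. Otherwise define
$$
Q(0)=\frac12,\qquad Q(x)=\frac{P(x-1,z_*)}{2c(z_*)}\quad(x\ge1).
$$
This measure has mass at most 1. For $x\ge1$, we have $P(x,z)\le P(x-1,z_*)$ and $c(z)\ge c(z_*)$, so $P(x,z)/c(z)\le2Q(x)$. The same inequality holds trivially for $x=0$. Eq. 3 with $Q'=c$ gives $I_t\le1$.

For the converse, we use a source of the kind that serves as the worst case in [11]. A fair coin $J$ decides whether the meaning is one fixed element or is uniform on all $k^T$ elements. Under any length-$T$ language, the form is correspondingly one fixed string or a uniform string. Comparing either side of the cut with the fixed string recovers $J$ with error probability at most $k^{-\min(t,T-t)}$. By Fano's inequality and Eq. 4, $I_t\ge1-o(1)$ as $\min(t,T-t)\to\infty$. Averaging over $t$ completes the proof. $\square$

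**Remark.** Any length-$T$ language whose cuts carry more than one bit on average is therefore strictly improved by sorting, with the same alphabet and the same length.

## References

1. R. Futrell and M. Hahn. Linguistic structure from a bottleneck on sequential information processing. *Nature Human Behaviour* (2025), doi:10.1038/s41562-025-02336-w. arXiv:2405.12109.
2. W. Bialek, I. Nemenman and N. Tishby. Predictability, complexity, and learning. *Neural Computation* 13 (2001).
3. J. P. Crutchfield and D. P. Feldman. Regularities unseen, randomness observed: Levels of entropy convergence. *Chaos* 13 (2003).
4. S. Marzen and J. P. Crutchfield. Informational and causal architecture of discrete-time renewal processes. arXiv:1408.6876.
5. N. Alon and A. Orlitsky. A lower bound on the expected length of one-to-one codes. *IEEE Transactions on Information Theory* 40 (1994).
6. I. Kontoyiannis and S. Verdú. Lossless data compression at finite blocklengths. arXiv:1212.2668.
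7. R. Ferrer-i-Cancho, C. Bentz and C. Seguin. Optimal coding and the origins of Zipfian laws. arXiv:1906.01545.
8. T. Mora and W. Bialek. Are biological systems poised at criticality? *Journal of Statistical Physics* 144 (2011).
9. L. Aitchison, N. Corradi and P. E. Latham. Zipf's law arises naturally in structured, high-dimensional data. arXiv:1407.7135.
10. G. A. Miller. Some effects of intermittent silence. *American Journal of Psychology* 70 (1957).
11. A. Painsky, S. Rosset and M. Feder. Large alphabet source coding using independent component analysis. arXiv:1607.07003.
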